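\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\im}{\mathrm{i}}

\begin{document}
\title{\textbf{Robust Bilateral Trading of Many Goods:\\ Separate Posted Prices under Full-Support Marginals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A buyer and a seller with additive private values can trade $d$ goods. The designer knows the marginal distribution of each value and each cost, but not the correlation across goods or traders. Each marginal has a positive density on the whole real line and a finite mean. She chooses a randomized direct mechanism that is exactly budget balanced, and is Bayesian incentive compatible and individually rational under every consistent prior.

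We prove a two-sided separation theorem. For every $d$ and all such marginals, a separate deterministic price for each good maximizes the buyer's worst-case surplus. The same holds for the seller, at possibly different prices. For gains from trade, separate prices attain at least half of the optimal guarantee, and this constant is sharp already for two goods. They are exactly optimal when, for instance, each good's value and cost are normal with the same variance and the mean value exceeds the mean cost by at most two standard deviations.

The proof rests on a many-good Hagerty--Rogerson theorem that needs no smoothness. Up to null sets, the admissible mechanisms are exactly the monotone mechanisms that are limits of signed combinations of posted prices for bundles.
\end{abstract}

\section{Introduction}

This paper studies trade in several goods between a privately informed buyer and a privately informed seller. For each good, the designer knows the distribution of the buyer's value and that of the seller's cost. She does not know how these variables move together. She therefore judges a mechanism by its worst performance over all consistent joint distributions. The mechanism must balance the budget, and it must induce truthful reporting and participation under each of these distributions.

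One may think of two utilities that exchange electricity for several delivery hours, or of two firms that transfer a list of contracts, any of which may be an asset or a liability. Records on single items are often available when records on their dependence are not.

For one good, Malik (2022) finds that a deterministic posted price maximizes worst-case gains from trade, and she computes that price. Her criterion follows Carroll (2017), who shows that a monopolist who knows only item marginals should sell the items separately. Taken together, the two papers raise a question: should two-sided trade also be organized good by good? Neither argument answers it. Carroll's seller has no private information. Malik relies on the theorem of Hagerty and Rogerson (1987) that robust trading mechanisms are lotteries over prices, and that theorem concerns one good.

We answer the question for marginals with finite means and positive densities on the whole real line. The comparison is with all randomized, exactly budget-balanced direct mechanisms that meet the robust constraints.
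\begin{itemize}
\item For the worst-case surplus of either trader, separate deterministic prices are exactly optimal. No regularity of the marginals is required (Theorem~\ref{th:sep}).
\item For worst-case gains from trade, separate prices attain at least half of the optimum, for any number of goods. The constant is sharp: bundling two goods can almost double the guarantee. So Carroll's conclusion holds for each trader but can fail for their sum (Theorem~\ref{th:sep}).
\item Separate prices are exactly optimal for gains from trade in location-scale families with a symmetric unimodal shape and moderate gaps between values and costs (Theorem~\ref{th:exact}).
\end{itemize}

These results come from a description of all admissible mechanisms. The literal extension of Hagerty and Rogerson's theorem is false: with two goods, some admissible mechanisms are not limits of positive combinations of posted prices for bundles. The extension becomes true when negative weights are allowed (Theorem~\ref{th:char}). This is enough for our purposes, because linear identities survive negative weights. One such identity shows that, wherever all goods are worth trading, the allocation equals $\nabla\Phi(v)-\nabla\Phi(c)$ for a single convex supermodular function $\Phi$ (Theorem~\ref{th:pot}). Against perfect positive dependence, supermodularity lets us bound each trader's surplus by what some separate prices would give that trader.

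The same identity solves a problem with a known prior. Suppose the two type vectors are independent and identically distributed, with a density and a finite mean. Then separate prices at the means are optimal among dominant-strategy, ex-post individually rational, budget-balanced mechanisms on $\R^d$, whatever the correlation across goods (Theorem~\ref{th:iid}). Linking goods is worthless here, although it approximates efficiency under Bayesian incentives (Jackson and Sonnenschein, 2007).

The paper belongs to the literature on robust design that follows Bergemann and Morris (2005). Known marginals are studied for monopoly by Carroll (2017) and Gravin and Lu (2018), and for auctions by He and Li (2022). In bilateral trade, work following Myerson and Satterthwaite (1983) has recently obtained sharp efficiency bounds for multidimensional markets (Bergemann et al., 2026). Those bounds use Bayesian mechanisms tailored to a known prior. Babaioff, Nisan and Shaulker (2026) show that money burning greatly enlarges the set of dominant-strategy mechanisms even for one good, so exact budget balance is a substantive assumption.

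On the side of characterization, \v{C}opi\v{c} and Ponsat\'{\i} (2016) extend the one-good theorem. Gerstgrasser et al.\ (2019) characterize deterministic mechanisms for identical units, and Barber\`a and Jackson (1995) treat exchange economies with general preferences. Closest to Theorem~\ref{th:pot} is the work on dividing goods between two agents without money. Guo and Conitzer (2010) introduce swap-dictatorial rules, in which both agents choose from one menu. Han et al.\ (2011), for two goods, and Freeman et al.\ (2023) show that smooth anonymous truthful rules have this form. Our identity has the same form but assumes no smoothness. It uses instead an unrestricted domain, as Roberts (1979) does, and it is false on a cube if smoothness is also dropped. Section~\ref{sec:conc} states what survives for bounded supports.

Two classical ideas enter the proofs. The incentive constraints contain the equations of John (1938), and our signed representation parallels the representation of projective metrics by signed measures on hyperplanes (Pogorelov, 1979). A similar contrast between bounded and unbounded domains appears there (\'Alvarez Paiva, 2013). Our use of supermodularity is the dual form of the rearrangement inequality of Lorentz (1953).

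Section~\ref{sec:model} sets out the model. Section~\ref{sec:eq} states the equivalence results, and Section~\ref{sec:pf} proves them. Section~\ref{sec:opt} contains the separation theorems, and Section~\ref{sec:conc} discusses their scope. The remaining proofs are in the Appendix.

\section{Model}\label{sec:model}

There are $d\ge1$ goods. The buyer's values form a vector $v\in\R^d$ and the seller's costs a vector $c\in\R^d$. The designer knows the distribution function $F_i$ of $v_i$ and $G_i$ of $c_i$ for each $i$. \emph{Unless stated otherwise, each of these $2d$ marginals has a strictly positive density on $\R$ and a finite mean.} Let $\HH$ be the set of distributions on $\R^{2d}$ that have these marginals and a joint density.

A \emph{mechanism} is a Lebesgue measurable map $M=(q,t):\R^{2d}\to[0,1]^d\times\R$ with $|t|\le C(1+|v|+|c|)$ for some constant $C$. Good $i$ changes hands with probability $q_i$, and the buyer pays $t$ to the seller. Exact budget balance is thus part of the definition. Truthful utilities are
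\[
u_b=v\cdot q-t,\qquad u_s=t-c\cdot q .
\]
Vector inequalities, $\vee$, $\wedge$ and positive parts are taken coordinatewise. We write $v\gg c$ if $v_i>c_i$ for all $i$.

\subsection{Notions of incentive compatibility}

The gains from misreporting are
\begin{align*}
D_b(v,v',c)&=v\cdot q(v',c)-t(v',c)-u_b(v,c),\\
D_s(v,c,c')&=t(v,c')-c\cdot q(v,c')-u_s(v,c).
\end{align*}

\begin{defn}
A mechanism is \textbf{dominant strategy incentive compatible (DSIC)} if $D_b\le0$ and $D_s\le0$ everywhere. It is \textbf{marginal-consistent Bayesian incentive compatible (M-BIC)} if, for every $H\in\HH$, we have $\E_H[D_b\mid v]\le0$ and $\E_H[D_s\mid c]\le0$ for $H$-almost every own type and Lebesgue-almost every misreport.
\end{defn}

\subsection{Other desiderata}

\begin{defn}
A mechanism is \textbf{ex-post individually rational (EIR)} if $u_b\ge0$ and $u_s\ge0$ everywhere. It is \textbf{marginal-consistent interim individually rational (M-IIR)} if $\E_H[u_b\mid v]\ge0$ and $\E_H[u_s\mid c]\ge0$ almost surely, for every $H\in\HH$.
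\end{defn}

The marginal-consistent notions are Malik's, except that we impose nothing on null sets. We call a mechanism \emph{monotone} if, for almost all arguments,
\begin{equation}\label{eq:mon}
(v-v')\cdot\big(q(v,c)-q(v',c)\big)\ge0,\qquad (c-c')\cdot\big(q(v,c)-q(v,c')\big)\le0 .
\end{equation}

\subsection{Three classes of mechanisms}

For $\xi\in\R^d_+$ and $p\in\R$, the \emph{posted bundle price} $M^{\xi,p}$ trades the quantities $\xi$ for the payment $p$ when both traders agree:
\[
M^{\xi,p}(v,c)=(\xi,p)\,\one\{\xi\cdot c<p<\xi\cdot v\}.
\]
Let $\Theta=\{(v,c):v\ne c\}$. A mechanism is a \emph{signed posted price mechanism} if some sequence of finite real linear combinations of posted bundle prices converges to it in $L^1$ on every compact subset of $\Theta$. Define
\begin{align*}
\M_B&=\{M: M\text{ is M-BIC and M-IIR}\},\\
\M_D&=\{M: M\text{ is DSIC and EIR}\},\\
\M_P&=\{M: M\text{ is a monotone signed posted price mechanism}\}.
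\end{align*}
The guarantees of a mechanism for the buyer, for the seller and for gains from trade are
\[
\Eff_b(M)=\inf_{H\in\HH}\E_Hu_b,\qquad \Eff_s(M)=\inf_{H\in\HH}\E_Hu_s,\qquad \Eff(M)=\inf_{H\in\HH}\E_H(u_b+u_s).
\]
The guarantee of a class is the supremum over its members.

\section{Equivalence results}\label{sec:eq}

The first two theorems say that the three classes coincide up to null sets. The first is the many-good counterpart of Malik's equivalence.

\begin{theorem}\label{th:eq}
$\M_D\subseteq\M_B$, and every member of $\M_B$ agrees almost everywhere with a member of $\M_D$.
\end{theorem}

\begin{theorem}\label{th:char}
On the type space $\R^d$, we have $\M_D\subseteq\M_P$, and every member of $\M_P$ agrees almost everywhere with a member of $\M_D$. For $d=2$, some member of $\M_D$ is not a limit of combinations with nonnegative coefficients.
\end{theorem}

A \emph{potential} is a convex function $\Phi:\R^d\to\R$ whose gradient takes values in $[0,1]^d$ and satisfies $\nabla\Phi(v)\ge\nabla\Phi(c)$ for almost all $v\gg c$. The last condition is supermodularity.

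\begin{theorem}\label{th:pot}
On the type space $\R^d$, every $(q,t)\in\M_D$ has a potential $\Phi$ such that
\begin{equation}\label{eq:swap}
q(v,c)-q(c,v)=\nabla\Phi(v)-\nabla\Phi(c)\qquad\text{for almost all }(v,c).
\end{equation}
Moreover, $q(v,c)=\nabla\Phi(v)-\nabla\Phi(c)$ for almost all $v\gg c$.
\end{theorem}

One can read $\Phi$ as the indirect utility from a menu of priced lotteries. When $v\gg c$, the buyer orders from this menu, and the seller uses the same menu to decide what to take back.

\section{Proofs of equivalence results}\label{sec:pf}

Smoothing the two types independently destroys the constraints. Applying the same random affine map to both types preserves them, and this gives the following lemma. Its proof is in the Appendix.

\begin{lemma}\label{lem:smooth}
For small $\epsilon>0$ there are linear operators $T_\epsilon$, acting on locally bounded measurable maps $M:\Theta\to\R^{d+1}$, with the following properties.
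\begin{enumerate}
\item[(a)] On each compact $K\subset\Theta$, $T_\epsilon M$ is the integral of $M$ against a smooth kernel supported in a compact subset of $\Theta$. As $\epsilon\to0$, $T_\epsilon M\to M$ almost everywhere and in $L^1(K)$.
\item[(b)] If $M$ satisfies the inequalities of DSIC, of EIR or of \eqref{eq:mon} almost everywhere, then $T_\epsilon M$ satisfies them whenever the profiles involved lie in $\Theta$.
\item[(c)] The map $N=T_\epsilon M^{\xi,p}$ is an average of posted bundle prices. For $m$ strictly inside the segment from $c$ to $v$,
\begin{equation}\label{eq:add}
N(v,c)=N(v,m)+N(m,c).
\end{equation}
\item[(d)] A mechanism that satisfies the inequalities of DSIC and EIR almost everywhere agrees almost everywhere with a member of $\M_D$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{th:eq}}

The inclusion is immediate. Let $M\in\M_B$, and let $F$ and $G$ be the product measures formed from the $F_i$ and the $G_i$. Fix an open box $Y$ with rational corners, and cover $\R^d$ by countably many boxes $X$ with $F(X)<G(Y)$.

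For each such $X$, draw $v$ from $F$. If $v\in X$, draw $c$ from $G(\cdot\mid Y)$. Otherwise draw $c$ from the probability measure
\[
\frac{G-F(X)\,G(\cdot\mid Y)}{1-F(X)} .
\]
Then $c$ has law $G$, so the joint law is in $\HH$. Hence, for almost all $(v,v')$ and all rational boxes $Y$,
\[
\int_Y D_b(v,v',c)\,dG(c)\le0,\qquad \int_Y u_b(v,c)\,dG(c)\ge0 .
\]
Since $G$ has a positive density, $D_b\le0$ and $u_b\ge0$ almost everywhere. The seller is treated in the same way, and Lemma~\ref{lem:smooth}(d) applies. \qed

\subsection{Proof of Theorem \ref{th:char}}

Steps 1--5 show that any $M=(q,t)\in\M_D$ lies in $\M_P$, and Step 6 proves the converse. The example that needs negative coefficients is in the Appendix. In this proof, ``distribution'' means generalized function.

\medskip\noindent\textsc{Step 1.} By DSIC, $u_b(\cdot,c)$ is convex with subgradient $q(\cdot,c)$, and $u_s(v,\cdot)$ is convex with subgradient $-q(v,\cdot)$. So $M$ is monotone and, in the sense of distributions,
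\begin{equation}\label{eq:env}
\nabla_vu_b=q,\qquad\nabla_cu_s=-q .
\end{equation}
Use the coordinates $x=c$ and $y=v-c$, and write $U,W$ for $u_b,u_s$. Then
\begin{equation}\label{eq:pde}
\nabla_yU=q,\qquad \nabla_yW-\nabla_xW=q,\qquad U+W=y\cdot q .
\end{equation}
By EIR, $0\le U,W\le\|y\|_1$.

\medskip\noindent\textsc{Step 2.} We solve \eqref{eq:pde} at nonzero frequencies. For a Schwartz function $w$, put $\check w(k,y)=\int e^{\im k\cdot x}w(x,y)\,dx$. Define the tempered distribution $\hat U$ by $\langle\hat U,\check w\rangle=\int Uw$, and define $\hat W$ and $\hat q$ likewise. This transform turns $\nabla_x$ into multiplication by $\im k$, so
\[
\nabla_y(\hat W-\hat U)=\im k\hat W .
\]
Equality of mixed partial derivatives shows that each field $k_j\partial_{y_l}-k_l\partial_{y_j}$ annihilates $\hat W$. By the display it also annihilates $\hat W-\hat U$, and hence $\hat U$.

Let $\Omega=\R^d\setminus\{0\}$. For $k\in\Omega$, it follows that $\hat U$ and $\hat W$ depend on $y$ only through $\theta=k\cdot y$. Indeed, where $k_1\neq0$ we can use $(k,\theta,y_2,\dots,y_d)$ as coordinates. The fields $k_1\partial_{y_l}-k_l\partial_{y_1}$ are then $k_1$ times the coordinate derivatives in $y_2,\dots,y_d$. The other indices are similar, and the local descriptions agree on overlaps.

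Write $\hat U=\tilde U(k,\theta)$ and $\hat W=\tilde W(k,\theta)$, and let primes denote derivatives in $\theta$. Equations \eqref{eq:pde} become
\[
\hat q=k\tilde U',\qquad \tilde W'-\im\tilde W=\tilde U',\qquad \tilde U+\tilde W=\theta\tilde U' .
\]
Eliminating $\tilde W$ shows that $Z=\tilde U'-\im\tilde U$ satisfies $\theta Z'=Z$.

A distribution on $\R$ that solves this equation has $\theta Z''=0$, so $Z''$ is a multiple of the Dirac mass at zero. Substituting back shows that $Z$ is a combination of $\theta\one\{\theta>0\}$ and $\theta\one\{\theta<0\}$. The functions
\[
E_\pm(\theta)=(e^{\im\theta}-1-\im\theta)\,\one\{\pm\theta>0\}
\]
satisfy $E_\pm'-\im E_\pm=-\theta\one\{\pm\theta>0\}$. Therefore $\tilde U$, tested against any function of $k$ in $C_c^\infty(\Omega)$, lies in the span of $e^{\im\theta}$, $E_+$ and $E_-$. The three coefficients depend linearly and continuously on the test function. So there are distributions $a_0,a_+,a_-$ on $\Omega$ such that, for all $\psi\in C_c^\infty(\Omega\times\R^d)$,
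\begin{equation}\label{eq:rep}
\langle\hat U,\psi\rangle=\Big\langle a_0,\int e^{\im k\cdot y}\psi\,dy\Big\rangle+\sum_\pm\Big\langle a_\pm,\int E_\pm(k\cdot y)\,\psi\,dy\Big\rangle .
\end{equation}
The change of coordinates above shows that these integrals are smooth in $k\in\Omega$.

\medskip\noindent\textsc{Step 3.} We show that $a_0=0$ and that $a_\pm$ is supported in $\pm\R^d_+$.

Take $\psi=\chi(k)\delta^{-d}\rho(y/\delta)$, where $\rho$ is a radial test function with integral one. The left side of \eqref{eq:rep} is $O(\delta)$ because $|U|\le\|y\|_1$. On the right,
\[
\int E_\pm(\delta k\cdot y)\rho(y)\,dy=\int_{\pm y_1>0}\big(e^{\im\delta|k|y_1}-1-\im\delta|k|y_1\big)\rho(y)\,dy .
\]
As $\delta\to0$, this tends to zero with all its derivatives, locally uniformly on $\Omega$. The right side of \eqref{eq:rep} thus tends to $\langle a_0,\chi\rangle$, and $a_0=0$.

Next, $U=0$ when $y\ll0$, since there $0\le U\le y\cdot q\le0$. If $k_0\notin\R^d_+$, choose $y_0\ll0$ with $k_0\cdot y_0>0$. Note that $E_+(\theta)\ne0$ for $\theta>0$. Take $\psi=\chi(k)\rho(y)/E_+(k\cdot y)$, with $\chi$ supported near $k_0$, and $\rho$ supported near $y_0$ with integral one. Then \eqref{eq:rep} gives $\langle a_+,\chi\rangle=0$. The argument for $a_-$ is symmetric.

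\medskip\noindent\textsc{Step 4.} Let $U^{\xi,p}$ be the buyer's utility in $M^{\xi,p}$. Suppose that $w\in C_c^\infty(\R^{2d})$ satisfies $\int U^{\xi,p}w=0$ for all $\xi\ge0$ and all $p$. We claim that $\int Uw=0$.

For $k\ge0$, Taylor's formula with integral remainder gives
\[
e^{\im k\cdot x}E_+(k\cdot y)=-\int e^{\im p}\,U^{k,p}\,dp .
\]
For $k\le0$ it gives $e^{\im k\cdot x}E_-(k\cdot y)=-\int e^{-\im p}\,U^{-k,p}\,dp$. Hence the smooth function
\[
\omega_\pm(k)=\int E_\pm(k\cdot y)\,\check w(k,y)\,dy
\]
vanishes on $\Omega\cap\pm\R^d_+$. By continuity from the open orthant, so do all its derivatives. A compactly supported distribution annihilates every smooth function that vanishes with all its derivatives on the support (H\"ormander, 1990, Theorem 2.3.3). By Step 3,
\[
\langle\hat U,\chi\check w\rangle=\sum_\pm\langle\chi a_\pm,\omega_\pm\rangle=0\qquad\text{for all }\chi\in C_c^\infty(\Omega).
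\]

It remains to handle frequency zero. Choose an even $\eta\in C_c^\infty(\R^d)$ equal to one near zero. Write $\eta=\check\phi$ and $\phi_r(x)=r^{-d}\phi(x/r)$. Taking $\chi(k)=\eta(k/n)-\eta(nk)$ gives
\begin{equation}\label{eq:freq}
\int(U*\phi_{1/n})\,w=\int(U*\phi_n)\,w ,
\end{equation}
where convolution is in $x$. The left side tends to $\int Uw$.

The functions $(U,W,q)*\phi_n$ satisfy \eqref{eq:pde}. They are bounded by $C|y|$, $C|y|$ and $C$ respectively, and their $x$-derivatives tend to zero locally uniformly. Along a subsequence they converge weak* on bounded sets to functions $(U_\infty,W_\infty,q_\infty)$ of $y$ alone, with the same bounds. By \eqref{eq:pde}, $\nabla U_\infty=q_\infty=\nabla W_\infty$. So $U_\infty$ and $W_\infty$ are Lipschitz, vanish at zero, and are equal. The last equation of \eqref{eq:pde} now reads
\[
2U_\infty=y\cdot\nabla U_\infty .
\]
Thus $U_\infty$ is homogeneous of degree two. It is also bounded by $C|y|$ on all of $\R^d$, so it is zero. By \eqref{eq:freq}, $\int Uw=0$.

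\medskip\noindent\textsc{Step 5.} We have $q=\nabla_vu_b$ and $t=v\cdot\nabla_vu_b-u_b$, both for $M$ and for every posted bundle price. Integration by parts and Step 4 give the following: a smooth, compactly supported, $\R^{d+1}$-valued function that is orthogonal to all $M^{\xi,p}$ is orthogonal to $M$.

Now let $K\subset\Theta$ be compact, and let $w\in L^\infty(K;\R^{d+1})$ be orthogonal to all $M^{\xi,p}$. By Lemma~\ref{lem:smooth}(a), the functional $N\mapsto\int_Kw\cdot T_\epsilon N$ is integration against a smooth compactly supported function. By Lemma~\ref{lem:smooth}(c), it vanishes on all $M^{\xi,p}$. So it vanishes on $M$, and letting $\epsilon\to0$ gives $\int_Kw\cdot M=0$.

By the Hahn--Banach theorem, $M$ lies in the $L^1(K)$-closure of the span of the posted bundle prices. Exhausting $\Theta$ by compact sets shows that $M\in\M_P$.

\medskip\noindent\textsc{Step 6.} Conversely, let $M\in\M_P$, and now write $(q,t)=T_\epsilon M$. By Lemma~\ref{lem:smooth}, this map is smooth and monotone on $\Theta$. It is a locally uniform limit of combinations of the maps $T_\epsilon M^{\xi,p}$, so it satisfies \eqref{eq:add} and \eqref{eq:env} on $\Theta$.

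By \eqref{eq:add} and continuity at $(v,c)$, we have $(q,t)(m,c)\to0$ as $m\to c$ along the segment. Therefore
\[
u_b(v,c)=\int_0^1y\cdot q(c+\lambda y,c)\,d\lambda .
\]
The integrand is nondecreasing and tends to zero at $\lambda=0$, so $u_b\ge0$. Similarly, $u_s\ge0$.

If the segment from $v$ to $v'$ misses $c$, then $u_b(\cdot,c)$ is convex along it, which gives $D_b(v,v',c)\le0$. If $c$ lies strictly inside it, then $v-c=-\lambda(v'-c)$ for some $\lambda>0$. The misreport then yields $-u_s(v',c)-\lambda(u_b+u_s)(v',c)\le0$, so again $D_b\le0$. The same argument gives $D_s\le0$.

Letting $\epsilon\to0$ shows that $M$ satisfies the inequalities of DSIC and EIR almost everywhere. Lemma~\ref{lem:smooth}(d) completes the proof. \qed

\subsection{Proof of Theorem \ref{th:pot}}

Put $J(v,c)=q(v,c)-q(c,v)$. For a posted bundle price,
\[
J(v,c)=\xi\one\{\xi\cdot v>p\}-\xi\one\{\xi\cdot c>p\}
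\]
almost everywhere. So $J(v,c)=J(v,z)-J(c,z)$ for almost all $(v,c,z)$. This identity is linear and passes to almost-everywhere limits. By Theorem~\ref{th:char}, it holds for every member of $\M_D$.

Fix $z$ for which it holds at almost all $(v,c)$. The function $\Phi(x)=u_b(x,z)+u_s(z,x)$ is convex with subgradient $J(x,z)$, which proves \eqref{eq:swap}. Since $|J_i|\le1$, the essential supremum and infimum of $\partial_i\Phi$ differ by at most one. After subtracting a linear function, $\nabla\Phi\in[0,1]^d$.

Finally, let $v\gg c$. EIR gives $(c-v)\cdot q(c,v)\ge0$, so $q(c,v)=0$. Hence $\nabla\Phi(v)-\nabla\Phi(c)=q(v,c)\ge0$ for almost all such pairs. \qed

\section{Optimal robust mechanism}\label{sec:opt}

For $p\in\R^d$, the \emph{separate posted price mechanism} $M^p$ trades good $i$ at price $p_i$ exactly when $c_i<p_i<v_i$. It belongs to $\M_D$. We compute its guarantees and then bound those of every other mechanism.

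\subsection{Worst distributions}

For $\alpha\in(0,1)$, let $v_i^*(\alpha)=F_i^{-1}(\alpha)$ and $c^*_i(\alpha)=G_i^{-1}(\alpha)$. Write $\E^*$ for expectation at $(v^*(\alpha),c^*(\alpha))$ with $\alpha$ uniform. This comonotone distribution has no density, so we approximate it. Choose one of the $n$ cells $(\frac{j-1}n,\frac jn)$ uniformly. Then draw the $2d$ quantiles independently and uniformly from that cell. The resulting law $H_n$ of $(v,c)$ lies in $\HH$.

For a scalar price $p$, define
\begin{align*}
b_i(p)&=\E^*\big[(v_i-p)^+\one\{c_i<p\}\big]=\int_p^\infty\big(G_i(p)-F_i(z)\big)^+dz,\\
s_i(p)&=\E^*\big[(p-c_i)^+\one\{v_i>p\}\big]=\int_{-\infty}^p\big(G_i(z)-F_i(p)\big)^+dz .
\end{align*}
By dominated convergence, these functions are continuous and vanish at $\pm\infty$. So the following maxima exist:
\[
B_i=\max_pb_i(p),\qquad S_i=\max_ps_i(p),\qquad A_i=\max_p\big(b_i(p)+s_i(p)\big).
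\]
The number $A_i$ is the one-good value found by Malik (2022).

\begin{prop}\label{prop:sep}
The guarantees of $M^p$ are
\[
\Eff_b(M^p)=\sum_ib_i(p_i),\qquad\Eff_s(M^p)=\sum_is_i(p_i),\qquad\Eff(M^p)=\sum_i\big(b_i(p_i)+s_i(p_i)\big).
\]
\end{prop}

\begin{proof}
The buyer's surplus from good $i$ is $\int_{p_i}^\infty\Pr(v_i>z,\ c_i<p_i)\,dz$. Under any $H\in\HH$, the probability is at least $(G_i(p_i)-F_i(z))^+$. Under $H_n$ it exceeds this by at most $1/n$, and it is dominated by the integrable function $1-F_i(z)$. The seller is symmetric. The one sequence $H_n$ approaches all these lower bounds at once.
\end{proof}

\subsection{Bounds for a given mechanism}

For a potential $\Phi$, define
\begin{align*}
\bar u_b(v,c)&=\Phi(v\vee c)-\Phi(c)-\nabla\Phi(c)\cdot(v-c)^+,\\
\bar u_s(v,c)&=\Phi(v\wedge c)-\Phi(v)+\nabla\Phi(v)\cdot(v-c)^+ .
\end{align*}
Both lie between $0$ and $\|v-c\|_1$.

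\begin{lemma}\label{lem:approx}
There are numbers $\epsilon_n\to0$, depending only on the marginals, with the following property. For every $M\in\M_B$ and every $n$, some smooth potential satisfies both
\[
\E_{H_n}u_b\le\E^*\bar u_b+\epsilon_n\qquad\text{and}\qquad\E_{H_n}u_s\le\E^*\bar u_s+\epsilon_n .
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{th:eq}, we may assume $M\in\M_D$. Let $\Phi$ be given by Theorem~\ref{th:pot}. For almost every $c$, the Lipschitz functions $u_b(\cdot,c)$ and $\bar u_b(\cdot,c)$ have the same gradient almost everywhere on $\{v\gg c\}$. Both vanish at $v=c$, so they agree on $\{v\ge c\}$. Since $q\ge0$,
\[
u_b(v,c)\le u_b(v\vee c,c)=\bar u_b(v,c).
\]
Likewise, $u_s\le\bar u_s$ almost everywhere.

Convolving $\Phi$ with a smooth, compactly supported probability density gives a smooth potential. If the support is small enough, dominated convergence shows that $\E_{H_n}\bar u_b$ and $\E_{H_n}\bar u_s$ change by less than $1/n$. We now use this smooth potential.

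Generate $(v,c)$ with law $H_n$ from the cell that contains $\alpha$. Then
\[
|\bar u_b(v,c)-\bar u_b(v^*,c^*)|\le3\|v-v^*\|_1+3\|c-c^*\|_1+\sum_i|\partial_i\Phi(c)-\partial_i\Phi(c^*)|\,|v_i^*-c_i^*| .
\]
The first two terms tend to zero in expectation, because the cell averages of an integrable quantile function converge to it in $L^1$.

In cell $j$, both $\partial_i\Phi(c)$ and $\partial_i\Phi(c^*)$ lie between $\partial_i\Phi(c^*(\frac{j-1}n))$ and $\partial_i\Phi(c^*(\frac jn))$. Read these bounds as $0$ and $1$ at the two ends. Telescoping gives $\E|\partial_i\Phi(c)-\partial_i\Phi(c^*)|\le1/n$. So the $i$th term of the sum has expectation at most
\[
n^{-1/2}+\E\big[\,|v_i^*-c_i^*|\,\one\{|v_i^*-c_i^*|>\sqrt n\}\big].
\]
This tends to zero and does not depend on $\Phi$. The estimate for $\bar u_s$ is the same.
\end{proof}

The next lemma is where separation enters.

\begin{lemma}\label{lem:major}
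Every smooth potential satisfies $\E^*\bar u_b\le\sum_iB_i$ and $\E^*\bar u_s\le\sum_iS_i$.
\end{lemma}

\begin{proof}
Define $\pi_i(z)=\partial_i\Phi\big(c^*(G_i(z))\big)$. This function is continuous and nondecreasing with values in $[0,1]$. So $d\pi_i$ is a measure of mass at most one, which we read as a random price for good $i$.

Fix $c=c^*(\alpha)$ and any $v$, and put $x=v\vee c$. The path $\gamma(\beta)=x\wedge c^*(\beta)$, for $\beta\ge\alpha$, is continuous and nondecreasing and runs from $c$ to $x$. By supermodularity,
\[
\partial_i\Phi(\gamma(\beta))\le\partial_i\Phi(c^*(\beta))=\pi_i(c_i^*(\beta)).
\]
Coordinate $i$ of the path moves only while it equals $c_i^*(\beta)$. Integrating along the path gives $\Phi(x)-\Phi(c)\le\sum_i\int_{c_i}^{x_i}\pi_i(z)\,dz$. Since $\partial_i\Phi(c)=\pi_i(c_i)$,
\[
\bar u_b(v,c)\le\sum_i\int_{c_i}^{x_i}\big(\pi_i(z)-\pi_i(c_i)\big)dz=\sum_i\int(v_i-p)^+\one\{c_i<p\}\,d\pi_i(p).
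\]
Taking expectations, $\E^*\bar u_b\le\sum_i\int b_i\,d\pi_i\le\sum_iB_i$.

For the seller, apply this result with values $-c$, costs $-v$ and the potential $z\mapsto\Phi(-z)+\sum_iz_i$. The substitution turns $\bar u_b$ into $\bar u_s$ and $B_i$ into $S_i$.
\end{proof}

\subsection{Results on optimal robust mechanism}

The following is the main result of the paper.

\begin{theorem}\label{th:sep}
Let $d\ge1$, and let all marginals have positive densities on $\R$ and finite means.
\begin{enumerate}
\item[(i)] Separate deterministic prices maximize the buyer's guarantee:
\[
\Eff_b(\M_B)=\inf_{H\in\HH}\sup_{M\in\M_B}\E_Hu_b=\sum_iB_i ,
\]
and $M^p$ attains this value when each $p_i$ maximizes $b_i$. The same holds for the seller, with $s_i$ and $S_i$.
\item[(ii)] Separate deterministic prices attain at least half of the optimal guarantee for gains from trade. The best of them guarantees $\sum_iA_i$, and
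\[
\sum_iA_i\le\Eff(\M_B)\le\inf_{H\in\HH}\sup_{M\in\M_B}\E_H(u_b+u_s)\le\sum_i(B_i+S_i)\le2\sum_iA_i .
\]
\item[(iii)] For every $\delta>0$, there are such marginals with $d=2$ and $\Eff(\M_B)>(2-\delta)(A_1+A_2)$.
\end{enumerate}
\end{theorem}

The factor two arises because the separate prices that bound the buyer's surplus need not be those that bound the seller's. In the example for (iii), one good has two ranges of profitable trade divided by a small gap, so a single price serves only one range. A second good with a small, nearly certain surplus bridges the gap when the two are bundled.

The bound $\sum_i(B_i+S_i)$ is often much better than a factor of two. It gives exact optimality whenever $b_i$ and $s_i$ have a common maximizer for each $i$. Or suppose $v_i$ is distributed as $c_i+\delta_i$, where $c_i$ has a bounded continuous density $g_i$. Then $B_i,S_i\le\frac12\delta_i^2\sup g_i$, while $A_i/\delta_i^2\to\sup g_i$ as $\delta_i\downarrow0$. Separate prices are therefore asymptotically optimal as the gaps shrink. For a common shape they are exactly optimal over a whole range of gaps.

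\begin{theorem}\label{th:exact}
Let $Z$ have a finite mean and a positive even density $f$ that is nonincreasing on $[0,\infty)$. Suppose that $rf(r)$ is nondecreasing on $[0,\bar r]$. Let $v_i$ be distributed as $m_i+\sigma_i(Z+r_i)$ and $c_i$ as $m_i+\sigma_i(Z-r_i)$, where $m_i\in\R$, $\sigma_i>0$ and $r_i\in[0,\bar r]$. Then the separate prices $p_i=m_i$ maximize the guarantee for gains from trade over $\M_B$, and
\[
\Eff(\M_B)=\inf_{H\in\HH}\sup_{M\in\M_B}\E_H(u_b+u_s)=\sum_i2\sigma_ir_i\Pr(|Z|<r_i).
\]
\end{theorem}

For the standard normal density one may take $\bar r=1$. Each mean value may then exceed the corresponding mean cost by up to two standard deviations. The last theorem concerns a designer who knows the prior.

\begin{theorem}\label{th:iid}
Let $v$ and $c$ be independent, with a common distribution on $\R^d$ that has a density and a finite mean $m$. Among all DSIC and EIR mechanisms on $\R^d$, the separate prices $p_i=m_i$ maximize expected gains from trade. The maximum is $\sum_i\E(v_i-m_i)^+$.
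\end{theorem}

For one good, optimality of the mean among fixed prices is known (Kang, Pernice and Vondr\'ak, 2022). With standard normal marginals, Theorem~\ref{th:iid} says that the best mechanism obtains exactly $1/\sqrt2$ of the first-best gains, however many goods there are.

\section{Concluding remarks}\label{sec:conc}

Under full support, the constraints that force a posted price for one good force supermodularity for many. This yields exact separation for each trader and a sharp factor of two for their joint gains. We have not determined the optimal guarantee for gains from trade for all marginals.

Theorem~\ref{th:pot} fails on a bounded type space. On $[0,1]^2$, trade only a good $i$ with the largest $v_i-c_i$, with probability $(v_i-c_i)^+$, at the price $(v_i+c_i)/2$. Each trader's utility is $\frac12\big(\max_i(v_i-c_i)^+\big)^2$. This is convex in the trader's own type with the required subgradient, so the mechanism is DSIC and EIR. A potential would give $q(v,c)=q(v,m)+q(m,c)$ for almost all $v\gg m\gg c$. But the right side involves both goods on an open set, and the left side never does.

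Two versions of the separation bounds do hold for bounded supports.

\begin{prop}\label{prop:bdd}
\begin{enumerate}
\item[(i)] Let the marginals have positive densities on $[0,1]$. Let $M$ be DSIC and EIR on $[0,1]^d$, and suppose that on $\{v\ge c\}$ its allocation is the restriction of a $C^2$ function. Then $\Eff_b(M)\le\sum_iB_i$, $\Eff_s(M)\le\sum_iS_i$ and $\Eff(M)\le\sum_i(B_i+S_i)$.
\item[(ii)] Fix $d$ and marginals as in Theorem~\ref{th:sep}, with their numbers $A_i,B_i,S_i$. Condition each marginal on $[-R,R]$, and allow all DSIC and EIR mechanisms on $[-R,R]^d$. As $R\to\infty$, the optimal guarantees of the buyer and the seller tend to $\sum_iB_i$ and $\sum_iS_i$. Every limit point of the optimal guarantee for gains from trade lies between $\sum_iA_i$ and $\sum_i(B_i+S_i)$.
\end{enumerate}
\end{prop}

Adding $R$ to all values, costs and unit prices changes no utility. So part (ii) covers nonnegative values whose level is large relative to their dispersion. Whether Theorem~\ref{th:sep} holds for all mechanisms on a fixed cube, or on the nonnegative orthant, remains open.

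\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\'Alvarez Paiva, J. C. (2013): ``Asymmetry in Hilbert's fourth problem,'' arXiv preprint.

Babaioff, M., N. Nisan, and A. Shaulker (2026): ``The power and limits of money burning in bilateral trade,'' arXiv:2611.05505.

Barber\`a, S., and M. O. Jackson (1995): ``Strategy-proof exchange,'' \emph{Econometrica}, 63.

Bergemann, D., Y. Cai, K. Wang, J. Wu, and R. Xu (2026): ``Second-best trade is half efficient in multidimensional markets,'' arXiv:2611.14489.

Bergemann, D., and S. Morris (2005): ``Robust mechanism design,'' \emph{Econometrica}, 73.

Carroll, G. (2017): ``Robustness and separation in multidimensional screening,'' \emph{Econometrica}, 85.

\v{C}opi\v{c}, J., and C. Ponsat\'{\i} (2016): ``Optimal robust bilateral trade: Risk neutrality,'' \emph{Journal of Economic Theory}, 163.

Freeman, R., J. Witkowski, J. Wortman Vaughan, and D. M. Pennock (2023): ``An equivalence between fair division and wagering mechanisms,'' \emph{Management Science}.

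Gerstgrasser, M., P. W. Goldberg, B. de Keijzer, P. Lazos, and A. Skopalik (2019): ``Multi-unit bilateral trade,'' \emph{AAAI}; arXiv:1811.05130.

Gravin, N., and P. Lu (2018): ``Separation in correlation-robust monopolist problem with budget,'' \emph{SODA}.

Guo, M., and V. Conitzer (2010): ``Strategy-proof allocation of multiple items between two agents without payments or priors,'' \emph{AAMAS}.

Hagerty, K. M., and W. P. Rogerson (1987): ``Robust trading mechanisms,'' \emph{Journal of Economic Theory}, 42.

Han, L., C. Su, L. Tang, and H. Zhang (2011): ``On strategy-proof allocation without payments or priors,'' \emph{WINE}.

He, W., and J. Li (2022): ``Correlation-robust auction design,'' \emph{Journal of Economic Theory}, 200.

H\"ormander, L. (1990): \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer.

Jackson, M. O., and H. F. Sonnenschein (2007): ``Overcoming incentive constraints by linking decisions,'' \emph{Econometrica}, 75.

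John, F. (1938): ``The ultrahyperbolic differential equation with four independent variables,'' \emph{Duke Mathematical Journal}, 4.

Kang, Z. Y., F. Pernice, and J. Vondr\'ak (2022): ``Fixed-price approximations in bilateral trade,'' \emph{SODA}.

Lorentz, G. G. (1953): ``An inequality for rearrangements,'' \emph{American Mathematical Monthly}, 60.

Malik, K. (2022): ``Optimal robust mechanism in bilateral trading,'' arXiv:2212.14367.

Myerson, R. B., and M. A. Satterthwaite (1983): ``Efficient mechanisms for bilateral trading,'' \emph{Journal of Economic Theory}, 29.

Pogorelov, A. V. (1979): \emph{Hilbert's Fourth Problem}, Winston.

Roberts, K. (1979): ``The characterization of implementable choice rules,'' in \emph{Aggregation and Revelation of Preferences}, ed.\ J.-J. Laffont, North-Holland.
\par\endgroup

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:smooth}}

For an invertible affine map $g(x)=Lx+z$, define
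\[
M^g(v,c)=\big(L^{\top}q(gv,gc),\ t(gv,gc)-z\cdot q(gv,gc)\big).
\]
A trader of type $x$ values this outcome exactly as type $gx$ values $M(gv,gc)$. So the inequalities of DSIC and EIR pass from $M$ to $M^g$. So does \eqref{eq:mon}, because $L(v-v')=gv-gv'$.

Let $X$ be a random $d\times d$ matrix with nonnegative entries and $\zeta$ a random vector, with a smooth, compactly supported joint density. Put $L=I+\epsilon X$ and $z=\epsilon\zeta$, with $\epsilon$ so small that $L$ is always invertible. Define $T_\epsilon M=\E M^g$.

(a) For $v\ne c$, the linear map $(X,\zeta)\mapsto(Xv+\zeta,Xc+\zeta)$ is onto $\R^{2d}$, and it depends smoothly on $(v,c)$. Integrating along its fibres gives
\[
T_\epsilon M(v,c)=\int\kappa_\epsilon(v,c,h)\,M\big((v,c)+\epsilon h\big)\,dh
\]
for a smooth matrix kernel $\kappa_\epsilon$. This kernel is bounded and has bounded support in $h$, uniformly over $(v,c)\in K$ and small $\epsilon$. Its integral tends to the identity matrix. The profiles $(gv,gc)$ stay in a compact subset of $\Theta$ because $g$ is invertible. Convergence holds at every Lebesgue point of $M$, and in $L^1(K)$ by bounded convergence.

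(b) Each $M^g$ satisfies the inequalities almost everywhere. By Fubini's theorem so does $T_\epsilon M$, and it is continuous on $\Theta$.

(c) We have $(M^{\xi,p})^g=M^{L^{\top}\xi,\;p-z\cdot\xi}$, and $L^{\top}\xi\ge0$. This map satisfies \eqref{eq:add} unless $\xi\ne0$ and $\xi\cdot gm=p$. For fixed $m$, that event has probability zero.

(d) Set $T_\epsilon M=0$ at profiles with $v=c$. An incentive constraint that involves such a profile reduces to a participation constraint of one of the traders. By (b), $T_\epsilon M$ therefore satisfies the inequalities of DSIC and EIR everywhere. Its values at each profile are bounded uniformly in $\epsilon$. By Tychonoff's theorem, it has a pointwise cluster point as $\epsilon\to0$. The cluster point satisfies the same inequalities, and its allocation lies in $[0,1]^d$ because $L\to I$. By (a), it equals $M$ almost everywhere, so it is Lebesgue measurable. EIR gives the growth bound on its transfer. \qed

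\subsection{The example in Theorem \ref{th:char}}

Let $\xi(r)=(1-r,r)$ for $r\in[0,1]$. Let $\Delta$ be the disc of radius $1/40$ centred at $(\frac12,\frac12)$. Let $\mu(r,p)$ equal $-1$ on $\Delta$, $1$ on the rest of the unit square, and $0$ elsewhere. Define
\[
(q,t)=\iint M^{\xi(r),p}\,\mu(r,p)\,dr\,dp .
\]
Riemann sums approximate this map in $L^1$ on compact sets. Also, $t$ is bounded and $q_i\le1$. We check that $q\ge0$ and that \eqref{eq:mon} holds.

With $y=v-c$ and $v_\lambda=v+\lambda h$,
\begin{align*}
q_i(v,c)&=\int_0^1\!\!\int_0^1\xi_i\,(\xi\cdot y)^+\,\mu\big(r,\xi\cdot(c+\lambda y)\big)\,dr\,d\lambda,\\
h\cdot\big(q(v+h,c)-q(v,c)\big)&=\int_0^1\!\!\int_0^1(\xi\cdot h)^2\,\one\{\xi\cdot(v_\lambda-c)>0\}\,\mu(r,\xi\cdot v_\lambda)\,dr\,d\lambda .
\end{align*}
The seller's expression is analogous. Each inner integral is a positive multiple of $\int_\Gamma\ell\mu$, where $\Gamma$ is empty or is a segment in the square with one end on its boundary. Here $\ell$ is the square of an affine function, or a product of two affine functions that are nonnegative on $\Gamma$.

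The mean of $\ell$ on $\Gamma$ is at least a quarter of its maximum. For squares, this is the inequality $(a^2+ab+b^2)/3\ge\max(a^2,b^2)/4$. For products, parametrize $\Gamma$ by $\tau\in[0,1]$. Then $\ell$ is a nonnegative combination of $\tau^2$, $(1-\tau)^2$ and $\tau(1-\tau)$, each of which has the property.

If $\Gamma$ misses $\Delta$, the integral is nonnegative. Otherwise $\Gamma$ has length at least $19/40$, while $\Gamma\cap\Delta$ has length at most $2/40$. Then
\[
\int_\Gamma\ell\mu\ge\Big(\frac{19}{160}-\frac{4}{40}\Big)\max_\Gamma\ell\ge0 .
\]
So $(q,t)\in\M_P$, and it agrees almost everywhere with a member of $\M_D$.

Every posted bundle price satisfies, for $v'\gg v$ and $c'\gg c$,
\[
q(v',c)-q(v,c)-q(v',c')+q(v,c')\ge0 .
\]
Any limit of nonnegative combinations satisfies this almost everywhere. In our example, the left side is the integral of $\xi\mu$ over $\{\xi\cdot v<p<\xi\cdot v',\ \xi\cdot c<p<\xi\cdot c'\}$. Take $v,v'$ near $(1,0)$ and $c,c'$ near $(0,1)$. The region then has positive area and lies in $\Delta$. So the inequality fails on an open set. \qed

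\subsection{Proof of Theorem \ref{th:sep}}

Proposition~\ref{prop:sep} gives the lower bounds in (i) and (ii). By Lemmas~\ref{lem:approx} and~\ref{lem:major}, every $M\in\M_B$ satisfies
\[
\E_{H_n}u_b\le\sum_iB_i+\epsilon_n,\qquad\E_{H_n}u_s\le\sum_iS_i+\epsilon_n .
\]
Since $\epsilon_n$ does not depend on $M$, these inequalities bound the min-max values. Each max-min value is at most the corresponding min-max value. Finally, $B_i\le A_i$ and $S_i\le A_i$, because $b_i$ and $s_i$ are nonnegative. This proves (i) and (ii).

For (iii), fix $\epsilon\in(0,1)$. Start with $v_1$ uniform on $\{-\epsilon,1\}$, $c_1$ uniform on $\{-1,\epsilon\}$, $v_2=2\epsilon$ and $c_2=-2\epsilon$. Convolve each marginal with a centred normal distribution of variance $\tau^2$, and let $\tau\to0$.

Post the price zero for the bundle of both goods. Trade occurs whenever each of the four variables is at distance less than $\epsilon/2$ from one of its original atoms. By a union bound, this event has probability tending to one, uniformly over $\HH$. The surplus $v_1+v_2-c_1-c_2$ has mean $1+3\epsilon$ and a uniformly bounded second moment. By the Cauchy--Schwarz inequality, the guarantee of the bundle tends to $1+3\epsilon$.

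By Proposition~\ref{prop:sep}, $b_1(p)+s_1(p)$ is at most the gains from price $p$ under any consistent law of $(v_1,c_1)$. Take the pairs $(-\epsilon,-1)$ and $(1,\epsilon)$ with equal probability, and add independent noise. If $p\ge0$, the first pair trades only when $v_1>0$. If $p<0$, the second pair trades only when $c_1<0$. Both events have vanishing probability, so $\limsup A_1\le(1-\epsilon)/2$. Also $\limsup A_2\le4\epsilon$. Hence
\[
\liminf_{\tau\to0}\frac{\Eff(\M_B)}{A_1+A_2}\ge\frac{2(1+3\epsilon)}{1+7\epsilon},
\]
which tends to $2$ as $\epsilon\to0$. \qed

\subsection{Proof of Theorem \ref{th:exact}}

By Proposition~\ref{prop:sep}, the prices $m_i$ guarantee the stated amount. By Lemma~\ref{lem:approx}, it suffices to show that $\E^*(\bar u_b+\bar u_s)$ is at most this amount for every smooth potential $\Phi$.

Put $x_j(z,\lambda)=m_j+\sigma_j(z+\lambda r_j)$. The comonotone types are $v=x(Z,1)\ge c=x(Z,-1)$. Let
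\[
Q_i(z)=\partial_i\Phi(x(z,1))-\partial_i\Phi(x(z,-1))\in[0,1].
\]
For $v\ge c$ we have $\bar u_b+\bar u_s=(v-c)\cdot(\nabla\Phi(v)-\nabla\Phi(c))$. Therefore
\[
\E^*(\bar u_b+\bar u_s)=\sum_i2\sigma_ir_i\int f(z)Q_i(z)\,dz .
\]
Define
\[
N_{ij}=\sigma_i\sigma_j\int_{-1}^1\int_\R\partial_i\partial_j\Phi(x(z,\lambda))\,dz\,d\lambda .
\]
This matrix is symmetric, and its entries are nonnegative by supermodularity. The fundamental theorem of calculus, applied once in $z$ and once in $\lambda$, gives
\[
\sum_jN_{ij}\le2\sigma_i,\qquad\sum_jN_{ij}r_j=\sigma_i\int Q_i(z)\,dz .
\]

Let $h_i=r_if(r_i)$. We have $f\le(f-f(r_i))^++f(r_i)$, and $\int(f-f(r_i))^+=\Pr(|Z|<r_i)-2h_i$. Hence
\[
\E^*(\bar u_b+\bar u_s)\le\sum_i2\sigma_ir_i\big(\Pr(|Z|<r_i)-2h_i\big)+2\sum_{i,j}N_{ij}h_ir_j .
\]
By assumption, $(h_i-h_j)(r_i-r_j)\ge0$. Since $N$ is symmetric and nonnegative,
\[
\sum_{i,j}N_{ij}h_ir_j\le\sum_{i,j}N_{ij}h_ir_i\le2\sum_i\sigma_ir_ih_i .
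\]
The terms in $h_i$ cancel, which leaves the stated amount. \qed

\subsection{Proof of Theorem \ref{th:iid}}

Use exchangeability of $v$ and $c$, then \eqref{eq:swap}, then independence:
\begin{align*}
\E\big[(v-c)\cdot q(v,c)\big]&=\tfrac12\E\big[(v-c)\cdot(q(v,c)-q(c,v))\big]\\
&=\tfrac12\E\big[(v-c)\cdot(\nabla\Phi(v)-\nabla\Phi(c))\big]=\E\big[(v-m)\cdot\nabla\Phi(v)\big].
\end{align*}
Since $\nabla\Phi\in[0,1]^d$, this is at most $\sum_i\E(v_i-m_i)^+$. Separate prices at the means have the potential $\Phi(v)=\sum_i(v_i-m_i)^+$, for which equality holds. \qed

\subsection{Proof of Proposition \ref{prop:bdd}}

(i) On $\{v\ge c\}$, with $y=v-c$,
\[
u_b=\int_0^1y\cdot q(c+\lambda y,c)\,d\lambda,\qquad u_s=\int_0^1y\cdot q(v,v-\lambda y)\,d\lambda .
\]
So both utilities are $C^2$. Comparing first-order terms in $u_b+u_s=y\cdot q$ as $y\to0$ gives $q(c,c)=0$.

Apply $\partial_{c_i}\partial_{v_j}$ to the same equation. By \eqref{eq:env} and the symmetry $\partial_{c_i}q_l=\partial_{c_l}q_i$, we get $(y\cdot\nabla_c)\,\partial_{v_j}q_i=0$. Thus $\nabla_vq(v,c)$ does not change as $c$ moves straight towards $v$. By continuity it equals $\nabla_vq(v,v)$, and so it does not depend on $c\le v$.

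It follows that $q(v,c)=q(v,0)-q(c,0)$ for $v\ge c$. So $\Phi=u_b(\cdot,0)$ is a continuously differentiable potential on the cube. The proofs of Lemmas~\ref{lem:approx} and~\ref{lem:major} apply to it directly, without the smoothing step, and give the three bounds.

(ii) For each fixed $p$, the quantities $b_i(p)$ and $s_i(p)$ computed from the truncated marginals converge to the original ones. Separate prices therefore give the lower bounds.

For the upper bounds, take $R_k\to\infty$ and any DSIC and EIR mechanisms $(q_k,t_k)$ on $[-R_k,R_k]^d$, extended by zero. Along a subsequence, $q_k$ and $t_k/(1+|v|+|c|)$ converge weak* in $L^\infty$. The constraints are linear inequalities and eventually hold on every bounded set. So the limit mechanism satisfies them almost everywhere, and by Lemma~\ref{lem:smooth}(d) it agrees almost everywhere with a member of $\M_D$.

Fix $n$, and form $H_n$ from the truncated marginals. As $k\to\infty$, its density converges almost everywhere to that of the original $H_n$. It is dominated by a constant times the product of the original marginal densities. So it converges in $L^1$ with the weight $1+|v|+|c|$.

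The traders' expected utilities therefore converge to those of the limit mechanism under $H_n$. By Lemmas~\ref{lem:approx} and~\ref{lem:major}, these are at most $\sum_iB_i+\epsilon_n$ and $\sum_iS_i+\epsilon_n$. Letting $n\to\infty$ gives the upper bounds. \qed

\end{document}
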